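# Permutation Training on Multivariate Neural Networks: Universality and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can be trained by rearranging its initial weights without changing their values. Universal approximation for this scheme has been proved only for functions of one variable, which leaves a basic question open: *Is permutation training universal in higher dimensions, and how accurate is it?* We answer this question for every input dimension $d\ge2$. Consider a ReLU network with $n$ random hidden neurons, whose random output weights have scale $\gamma$ and may only be permuted. The network is universal if and only if $n^{-1}\ll\gamma\ll n^{3/(2d)-1/2}$. Weights of unit scale are therefore universal in dimension two and in no higher dimension. For regular targets and $\gamma\gtrsim n^{-1}\log^7n$, the best permutation has error of exact order $\gamma n^{1/2-3/(2d)}$. At the best scale, this matches the rate $n^{-1/2-3/(2d)}$ of fully trained networks up to logarithms. The mirrored architecture of the one-dimensional theory attains the same rate in every dimension $d\ge 2$, with no scale factor.

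## 1 Introduction

Classical approximation theorems let the weights of a network take arbitrary values (Leshno et al., 1993). Qiu and Suda (2020) found experimentally that reordering randomly initialized weights can compete with ordinary training. This is attractive for hardware in which weights are fixed and connections can be changed.

Cai, Chen and Qiao (2025) gave the first theory of this method. They proved that permuting the output weights of a shallow ReLU network approximates every continuous function on an interval. Their construction uses mirrored neurons $\mathrm{ReLU}(\pm(x-b))$, weights that come in exact pairs $\pm p$, and step functions on the line. It leaves the multivariate case open, and we know of no later result on it.

With free weights, much more is known. Fully trained networks achieve the uniform rate $n^{-1/2-3/(2d)}$ on their variation space, and this exponent is optimal (Matoušek, 1996; Bach, 2017; Siegel, 2025). Well-spread fixed neurons achieve the same exponent in $L^2$ for sufficiently smooth targets (X. Liu et al., 2025). These constructions choose their coefficients, and pruning constructions discard the unwanted ones (Malach et al., 2020). A permutation must use every weight it is given.

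Our starting point is the idea of Zhang et al. (2025), proposed for nonsmooth optimization, that coordinate permutations preserve the norm of a long parameter vector and yet move it enough to cover a large region. We use none of their theorems, but both halves of the idea become quantitative here. Norm preservation forces an error floor that no permutation can remove. The permuted networks come within a constant multiple of that floor of any given regular target.

*Our Contributions*:

1. **Limitation of Permutation Training (Theorem 3.2).** Every permutation carries a high-frequency component of size at least $c\gamma n^{1/2-3/(2d)}$.

2. **Optimal Rate (Theorem 4.3).** Some permutation attains this order in the uniform norm, with no logarithmic loss. The weights need not be paired, and may be uniform, Gaussian or $\pm1$.

3. **Exact Range of Universality (Theorems 4.4 and 4.5).** We characterize the universal scales for ReLU networks. The usual scale $n^{-1/2}$ is also universal for general activations.

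4. **Mirrored Networks (Theorem 4.6).** The multivariate form of the architecture of Cai et al. is universal without scaling, at rate $n^{-1/2-3/(2d)}\log^7n$.

The study is theoretical, and all proofs are in Appendices A and B.

## 2 Preliminaries

Fix $d\ge2$. Given a target $f$ on the closed unit ball $B\subset\mathbb R^d$, we study

$$
\mathcal E_q(f,\gamma)=\min_{\pi\in S_n}\|F_\pi-f\|_q,\qquad F_\pi=\gamma\sum_{i=1}^n a_{\pi(i)}\phi_{\theta_i},\qquad q\in\{2,\infty\},
$$

where $\gamma>0$. Norms use normalized Lebesgue measure on $B$, so $\mathcal E_2\le\mathcal E_\infty$.

**Table 1: Notation**

| Symbol | Meaning |
|---|---|
| $\tilde x$ | $(x,1)\in\mathbb R^{d+1}$ |
| $\nu$ | uniform probability measure on the unit sphere $S^d\subset\mathbb R^{d+1}$ |
| $\phi_\theta(x)$ | $\max(\theta\cdot\tilde x,0)$, where $\theta=(w,b)\in S^d$ |
| $\Phi\lambda$ | $\int\phi_\theta\,d\lambda(\theta)$, for a signed measure $\lambda$ |
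| $D$ | $\{(w,b)\in S^d:b\le-\lvert w\rvert\}$, the neurons that vanish on $B$ |
| $h$ | $n^{-1/d}$ |
| $\varepsilon_n$ | $n^{1/2-3/(2d)}=h\,n^{1/2-1/(2d)}$ |

**Assumption 2.1.** The $\theta_i$ have law $\nu$, the $a_i$ have law $\mu$, and all are independent. The law $\mu$ is symmetric, has no atom at $0$, and has a finite fourth moment.

**Definition 2.1** (*Universality*). A sequence of scales $(\gamma_n)$ is universal if $\mathcal E_\infty(f,\gamma_n)\to0$ in probability for every $f\in C(B)$.

**Definition 2.2** (*Regular Targets*). Following Rahimi and Recht (2008), let $\mathcal F$ consist of the functions $f=\Phi(g\nu)$ with $g$ bounded. The norm $\|f\|_{\mathcal F}$ is the infimum of $\|g\|_\infty$ over these representations.

For any continuous nonpolynomial activation, finite networks are dense in the continuous functions on any compact set (Leshno et al., 1993). Averaging each neuron over a small cap shows that $\mathcal F$ is dense in $C(B)$.

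**Definition 2.3** (*Mirrored Network*). Let $\theta_i\sim\nu$ and $p_i\sim\mathrm{Unif}[0,1]$ be independent. A mirrored network is

$$
G=\sum_{i=1}^n\big(u_i\phi_{\theta_i}+v_i\phi_{-\theta_i}\big),
$$

where $(u_1,v_1,\dots,u_n,v_n)$ is a rearrangement of $(\pm p_1,\dots,\pm p_n)$. This is the architecture and output initialization of Cai et al., with the hidden parameters drawn from the sphere.

Throughout, $\eta\in(0,1)$ is a fixed failure probability. Positive constants $c,C$ may depend on $d,\mu,\eta$ and may change between lines. "Whp" means with probability tending to one.

## 3 The Limitation of Permutation Training

At scales below $h$, the kinks of different neurons are almost orthogonal. To measure this, fix a nonzero radial bump $\zeta\ge0$, smooth and supported in $B$. Put $\psi=\Delta^{d+1}\zeta$, where $\Delta$ is the Laplacian, and let $\mathcal T_r$ be convolution with $r^{-d}\psi(\cdot/r)$.

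Fix a smooth cutoff $0\le\chi\le1$, supported in $B/2$ and equal to $1$ on $B/4$. Write $\|F\|_\chi^2=\int\chi F^2$ and

$$
K(\theta,\theta')=r^{-3}\int\chi\,(\mathcal T_r\phi_\theta)(\mathcal T_r\phi_{\theta'}).
$$

**Lemma 3.1** (*Near Orthogonality of Kinks*). Let $r\le1/16$. Then $|K|\le C$, and $K(\theta,\theta)\ge c$ whenever $|b|\le|w|/8$. Moreover,

$$
\sup_\theta\int|K(\theta,\theta')|\,d\nu(\theta')\le Cr^d.
$$

Y. Liu et al. (2026) prove a closely related localization estimate and use it to obtain lower bounds for well-separated neurons. Random neurons are not separated at scale $h$. We compensate with the fact that permutations preserve every $\ell^p$ norm of the weights.

**Theorem 3.2** (*Limitation of Permutation Training*). Under Assumption 2.1, each of the following holds with probability at least $1-\eta$ for large $n$.

1) For all $\gamma>0$ and $f\in L^2(B)$,
$$
\mathcal E_2(f,\gamma)\ge c\gamma\varepsilon_n-\omega_n(f).
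$$
Here $\omega_n(f)$ is deterministic and tends to $0$. For $f\in\mathcal F$, it is at most $C\|f\|_{\mathcal F}\,\varepsilon_n/n$.

2) For a fixed nonzero $f\in\mathcal F$, and a constant $c_f>0$,
$$
\inf_{\gamma>0}\mathcal E_2(f,\gamma)\ge c_f\,n^{-1/2-3/(2d)}.
$$

## 4 Theoretical Analyses on Permutation Training

The matching construction uses two published results.

**Lemma 4.1** (*Partial Coloring*; Lovett and Meka, 2015). Let $t\in[-1,1]^m$. Let $v_j\in\mathbb R^m$ and $\lambda_j\ge0$ satisfy $\sum_je^{-\lambda_j^2/16}\le m/16$. Then some $t'\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|\langle t'-t,v_j\rangle|\le\lambda_j|v_j|$ for all $j$.

The original statement has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives this form for countably many constraints.

**Lemma 4.2** (*Packing Bound*; Haussler, 1995). Let a family of sets have VC dimension at most $d$, let $P$ be a probability measure, and let $0<\delta\le1$. The family has a $\delta$-net of size at most $(C/\delta)^d$ for the distance $P(H\triangle H')$.

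**Theorem 4.3** (*Optimal Rate of Permutation Training*). Under Assumption 2.1, let $n$ be large, $f\in\mathcal F$, and $\gamma\ge C\|f\|_{\mathcal F}\,n^{-1}\log^7n$. With probability at least $1-\eta$,

$$
c\,\gamma\, n^{1/2-3/(2d)}\le\mathcal E_2(f,\gamma)\le\mathcal E_\infty(f,\gamma)\le C\,\gamma\, n^{1/2-3/(2d)}.
$$

For $f\neq0$, the smallest admissible scale gives error $C\|f\|_{\mathcal F}\,n^{-1/2-3/(2d)}\log^7n$. By Theorem 3.2, no scale improves the exponent.

The construction gives the neurons three roles. A small group carries a stratified sample of the target. A second group forms nearby pairs with opposite weights, which correct the sampling error. The remaining neurons cancel one another.

The correction exploits the linearity of a ReLU on each side of its kink, as in Bourgain and Lindenstrauss (1988). The rounding adapts the discrepancy method of Matoušek (1996) and Siegel (2025). Its elementary move here is a swap of two weights, so no value ever changes.

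At small scales, universality alone has a simpler proof that applies more widely.

**Theorem 4.4** (*Universality for General Features*). Let $\xi_i$ be i.i.d. random functions on $B$ with $\mathbb E(\|\xi_1\|_\infty+\operatorname{Lip}\xi_1)^2<\infty$. Suppose that the support of their law in $C(B)$ contains $0$ and has dense span. Let the $a_i$ be i.i.d., independent of the features, and centered with finite positive variance. If $n\gamma_n\to\infty$ and $\gamma_n=O(n^{-1/2})$, then for every $f\in C(B)$,

$$
\min_\pi\Big\|\gamma_n\sum_ia_{\pi(i)}\xi_i-f\Big\|_\infty\to0\quad\text{in probability.}
$$

This covers $\xi(x)=\sigma(w\cdot\Psi(x)+b)$ with standard Gaussian $(w,b)$. Here $\sigma$ is any Lipschitz nonpolynomial activation with $0$ in the closure of its range. The map $\Psi$ is any fixed injective Lipschitz map, such as an injective stack of frozen layers.

**Theorem 4.5** (*Exact Range of Universality*). Under Assumption 2.1, $(\gamma_n)$ is universal if and only if

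$$
n\gamma_n\to\infty\qquad\text{and}\qquad\gamma_n\,n^{1/2-3/(2d)}\to0.
$$

For example, take $\gamma=1$ and $f\in\mathcal F$. The optimal error has order $n^{-1/4}$ when $d=2$, has constant order when $d=3$, and diverges when $d\ge4$.

Mirrored neurons avoid this obstruction because $\phi_\theta$ and $\phi_{-\theta}$ share a kink. Two large weights can then act as one small weight.

**Theorem 4.6** (*Mirrored Networks Need No Scaling*). Fix $f\in\mathcal F$. For large $n$, with probability at least $1-\eta$, some mirrored network satisfies

$$
\|G-f\|_\infty\le C(1+\|f\|_{\mathcal F})\,n^{-1/2-3/(2d)}\log^7n.
$$

Consequently, mirrored networks are universal in every dimension $d\ge2$.

## 5 Conclusion

Permutation training is universal for multivariate functions, and at the right scale it attains the approximation exponent of full training. Norm preservation determines both its error and the upper end of its range of universality.

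For $\gamma\gtrsim n^{-1}\log^7 n$, our bounds match up to constants. After optimizing over all scales, a factor $\log^7n$ remains between them. The sharp results concern spherical hidden parameters and fixed $d$. They show that good permutations exist, and do not analyze any particular training heuristic.

## Appendix A

**Proof of Lemma 3.1.** If $w=0$, then $\mathcal T_r\phi_\theta=0$. Otherwise write $\theta=|w|(u,-s)$ with $|u|=1$. The measure $\nu$ has bounded density in the coordinates $(u,s)$.

Let $\zeta_1$ be the one-dimensional marginal of $\zeta$. The marginal of $\psi$ is $\zeta_1^{(2d+2)}$, so

$$
\mathcal T_r\phi_\theta(x)=|w|\,r\,\zeta_1^{(2d)}\Big(\frac{u\cdot x-s}{r}\Big).
$$

The profile is even, nonzero and supported in $[-1,1]$. Integration over a slab of width $2r$ gives the first two claims.

Evenness gives $K(\theta,-\theta')=K(\theta,\theta')$, so assume $u\cdot u'\ge0$. Put $\tau=|u-u'|$. The two slabs meet in $B/2$ only if $|s-s'|\le\tau/2+2r$.

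For $\tau>0$, choose a unit vector $v\perp u$ with $v\cdot u'\ge\tau/\sqrt2$. The first profile is constant along $v$. Integrating by parts $2d$ times along $v$ moves the derivatives from the second profile onto $\chi$, and gives $|K|\le C(r/\tau)^{2d}$.

The parameters with $\tau\le2^jr$ and $K\ne0$ have measure at most $C(2^jr)^d$. Hence

$$
\int|K|\,d\nu\le C\sum_{j\ge0}2^{-2dj}(2^jr)^d\le Cr^d.\qquad\square
$$

**Proof of Theorem 3.2.** Fix $\delta\in(0,1]$, put $r=(\delta/n)^{1/d}$, and write $K_{ij}=K(\theta_i,\theta_j)$. Constants in the displays below do not depend on $\delta$.

Let $q=\nu\{|b|\le|w|/8\}$, and choose $\alpha>0$ with $\mathbb P(|a_1|<\alpha)<q/4$. Whp at least $3qn/4$ neurons satisfy $|b|\le|w|/8$, and at most $qn/2$ weights have modulus below $\alpha$. Then, for every $\pi$,

$$
\sum_ia_{\pi(i)}^2K_{ii}\ge2c_1n.
$$

Let $R_i=\sum_{j\ne i}|K_{ij}|$. Given $\theta_i$, this is a sum of independent bounded terms with total mean at most $C\delta$. Thus $\mathbb ER_i^2\le C\delta$. For every $\pi$,

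$$
\sum_{i\ne j}|a_{\pi(i)}a_{\pi(j)}K_{ij}|\le\sum_ia_{\pi(i)}^2R_i\le\Big(\sum_ia_i^4\Big)^{1/2}\Big(\sum_iR_i^2\Big)^{1/2}.
$$

The right side does not depend on $\pi$ and has mean at most $Cn\sqrt\delta$. For $\delta\le\delta_0(\eta)$, it is at most $c_1n$ with probability at least $1-\eta/2$. On these events, $\|\mathcal T_rF_\pi\|_\chi^2\ge c_1\gamma^2nr^3$ for all $\pi$ and $\gamma$.

Young's inequality gives $\|\mathcal T_rF\|_\chi\le C\|F\|_2$. Therefore

$$
\mathcal E_2(f,\gamma)\ge c\,\delta^{3/(2d)}\gamma\varepsilon_n-C\|\mathcal T_rf\|_\chi.\tag{A1}
$$

Since $\int\psi=0$, the last term tends to zero for every $f\in L^2(B)$. For $f=\Phi(g\nu)$, Lemma 3.1 gives $\|\mathcal T_rf\|_\chi^2\le C\|g\|_\infty^2r^{d+3}$, and so

$$
\mathcal E_2(f,\gamma)\ge\delta^{3/(2d)}\varepsilon_n\big(c\gamma-C\sqrt\delta\,\|f\|_{\mathcal F}/n\big).\tag{A2}
$$

Taking $\delta=\delta_0$ proves part 1.

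By the law of large numbers, whp

$$
\|F_\pi\|_\infty\le\sqrt2\,\gamma\sum_i|a_i|\le C\gamma n\qquad\text{for all }\pi,\gamma.\tag{A3}
$$

Thus there is $c'=c'(f)>0$ such that the error is at least $\|f\|_2/2$ whenever $\gamma\le c'/n$. For $\gamma>c'/n$, apply (A2) with $\delta$ small enough in terms of $f$. This proves part 2. $\square$

## Appendix B

Fix $0<\alpha\le\beta$. Constants may now also depend on these numbers. A *couple* is a pair of weights $\pm p$ with $p\in[\alpha,\beta]$. A *pool* is an i.i.d. sample of size $\lfloor n/4\rfloor$ from $\nu$. We use three standard devices.

**Ordered cells.** For small $r$, take the Voronoi cells $Q_k$ of a maximal $r$-separated set $\{z_k\}\subset S^d$. Each cell contains the cap of radius $r/2$ about its center and lies in the cap of radius $r$. The graph joining centers at distance at most $2r$ is connected. The vertices of any finite connected graph can be ordered so that consecutive ones are at graph distance at most three (Sekanina, 1960). We may therefore assume $|z_k-z_{k+1}|\le6r$. We call these the *$r$-cells*.

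**Poisson subsamples.** A pool whp contains a Poisson process of intensity $(n/8)\nu$. To see this, keep the first $\mathrm{Poisson}(n/8)$ points of an infinite sample that extends the pool.

**Uniform Hoeffding bound.** Suppose a random function $Z$ on $B$ is $Cn$-Lipschitz. Suppose each $Z(x)$ is a sum of independent, centered, bounded terms whose squared bounds sum to at most $V$. Hoeffding's inequality on an $n^{-2}$-net gives, whp,

$$
\|Z\|_\infty\le C\sqrt{V\log n}+C/n.\tag{B1}
$$

### B.1 Rounding and cancellation

**Lemma B.1** (*Rounding by Swaps*). For $j\le m$, let $|\theta_j-\theta_j'|\le\ell$, $0\le p_j\le\beta$ and $t_j\in[-1,1]$. There are signs $s_j$ with

$$
\Big\|\sum_j(s_j-t_j)p_j(\phi_{\theta_j}-\phi_{\theta_j'})\Big\|_\infty\le C\ell\,m^{1/2-1/(2d)}.
$$

**Proof.** Let $H_x=\{\theta\in\mathbb R^{d+1}:\theta\cdot\tilde x\ge0\}$. These sets have VC dimension at most $d$, because an affine image of $\mathbb R^d$ cannot realize all sign patterns in $\mathbb R^{d+1}$.

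Put $\theta_j(\tau)=(1-\tau)\theta_j'+\tau\theta_j$, and define $v(x)\in\mathbb R^m$ by

$$
v_j(x)=\frac{p_j\big(\phi_{\theta_j}(x)-\phi_{\theta_j'}(x)\big)}{\beta\ell}
=\frac{p_j(\theta_j-\theta_j')\cdot\tilde x}{\beta\ell}\int_0^1\mathbf 1\{\theta_j(\tau)\in H_x\}\,d\tau.
$$

Let $P_0$ be the law of $\theta_j(\tau)$ for uniform $j$ and $\tau$, and let $P=(P_0+\nu)/2$. The quantity $\nu(H_x\triangle H_y)$ is proportional to the angle between $\tilde x$ and $\tilde y$, so it is at least $c|x-y|$. Consequently,

$$
|v(x)-v(y)|^2\le Cm\big(|x-y|^2+P_0(H_x\triangle H_y)\big)\le Cm\,P(H_x\triangle H_y).
$$

Suppose $m$ exceeds a sufficiently large constant. By Lemma 4.2, for each $k\ge0$ the set $v(B)$ has a net $V_k$ of size at most $m2^k/64$ and radius

$$
r_k=C\sqrt m\,(m2^k)^{-1/(2d)}.
$$

Apply Lemma 4.1 with threshold $0$ for the vectors in $V_0$. For $k\ge1$, use threshold $4\sqrt k$ for the difference between each vector in $V_k$ and its nearest point in $V_{k-1}$. This is allowed because $\frac m{64}\sum_{k\ge0}(2/e)^k\le\frac m{16}$. Summing along chains of nearest points gives

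$$
\sup_x|\langle t'-t,v(x)\rangle|\le\sum_{k\ge1}4\sqrt k\,r_{k-1}\le Cm^{1/2-1/(2d)}.
$$

Repeat on the coordinates that remain fractional. Their number at least halves each time, and the errors form a geometric series since $d\ge2$. Round the last boundedly many coordinates arbitrarily. $\square$

**Lemma B.2** (*Cancellation*). With probability at least $1-\eta$, a pool has the following property. For every list of $2m\le n$ neurons containing the pool, and any $m$ couples, some assignment of these weights to the neurons gives a network of uniform norm at most $C\varepsilon_n$.

**Proof.** Sort the neurons by their $h$-cells, pair consecutive ones, and give each pair a couple. Let $X_l$ count the indices $k$ for which $Q_{k+1},\dots,Q_{k+l}$ contain no point of the pool. Then $\mathbb EX_l\le Cne^{-cl}$.

A pair in cells $k\le k'$ has length at most $6h(k'-k)+2h$, and the cells strictly between are empty. Distinct pairs with $k<k'$ have distinct $k$. Hence, for $s\ge6$, at most $X_{2^{s-4}}$ pairs have length in $(2^{s-1}h,2^sh]$.

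Apply Lemma B.1 with $t=0$ to each of these classes, and to the pairs of length at most $32h$. The resulting norm is at most

$$
C\varepsilon_n+Ch\sum_{s\ge6}2^sX_{2^{s-4}}^{1/2-1/(2d)}.
$$

This bound depends only on the pool. By Jensen's inequality its mean is at most $C\varepsilon_n$, and Markov's inequality finishes the proof. $\square$

### B.2 Local correction

Put $\rho=(\log^2n/n)^{1/d}$.

**Lemma B.3** (*Corrector Pairs*). Whp a pool contains disjoint pairs $(\theta_j,\theta_j')$, $j\in J$, with the following properties. Each pair has length at most $Ch$ and lies in one $\rho$-cell. For all $y,y'\in S^d$ with $|y-y'|\le16\rho$, there is a measure

$$
\Lambda(y,y')=\sum_j\tau_j(\delta_{\theta_j}-\delta_{\theta_j'}),\qquad|\tau_j|\le C/\log n,
$$

that depends measurably on $(y,y')$ and uses only pairs in the cell of $y$. For every $x\in B$, with $e_x=\tilde x/|\tilde x|$,

$$
\big|\Phi\big(\delta_y-\delta_{y'}-\Lambda(y,y')\big)(x)\big|\le C\rho\,\mathbf 1\{|y\cdot e_x|\le16\rho\}.\tag{B2}
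$$

**Proof.** Fix a cell with center $z$. Decompose vectors as $v=(v_T,v_N)$, with $v_T\in z^\perp$ and $v_N=v\cdot z$. Use $\theta_T$ as coordinates on the cell. Let $e_1,\dots,e_d$ be an orthonormal basis of $z^\perp$, put $e_0=e_1$, and fix a small $\kappa=\kappa(d)>0$.

From the grid $3h\mathbb Z^d$, choose disjoint families of anchors of types $0,\dots,d$, each of size at least $c(\rho/h)^d=c\log^2n$. Anchors of type $0$ lie within $\kappa\rho$ of $\rho e_1/4$. All others lie within $\kappa\rho$ of $0$.

To an anchor $v$ of type $k$, attach the two coordinate balls of radius $\kappa h$ centered at $v+he_k$ and $v$. For large $n$, all these balls are disjoint and lie in the cell.

In the Poisson subsample, both balls of an anchor are occupied with probability at least $c$, independently across anchors. By Chernoff's bound and a union bound, whp every cell has $L=\lfloor c\log^2n\rfloor$ such anchors of each type. Take a pair $(\theta_j,\theta_j')$ from the two balls of each.

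The difference $u=\theta_j-\theta_j'$ is orthogonal to $\theta_j+\theta_j'$, so

$$
u_N=-\frac{u_T\cdot(\theta_j+\theta_j')_T}{(\theta_j+\theta_j')_N}.
$$

Thus $h^{-1}(u_T,u_N/\rho)$ is within $C\kappa$ of $(e_k,0)$ for type $k\ge1$, and of $(e_1,-1/4)$ for type $0$. These $d+1$ reference vectors form a basis. For small $\kappa$, the averages over the $d+1$ types therefore form a basis with uniformly bounded inverse.

For $y$ in the cell and $v=y-y'$, we have $|(v_T,v_N/\rho)|\le C\rho$. Expanding in the basis of averages gives the exact identity

$$
y-y'=\sum_j\tau_j(\theta_j-\theta_j'),\qquad|\tau_j|\le\frac{C\rho}{Lh}\le\frac C{\log n},\qquad\sum_j|\tau_j|\le\frac{C\rho}h.
$$

If $|y\cdot e_x|>16\rho$, all points involved lie on the same side of $e_x^\perp$. The map $\theta\mapsto\phi_\theta(x)$ is linear there, so the left side of (B2) is zero. Otherwise, its Lipschitz continuity gives the bound $C\rho$. $\square$

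### B.3 The construction for exact couples

**Lemma B.4** (*Approximation with Couples*). Let $n$ be large and $N=n/\log^7n$. Consider $2m\le n$ neurons, consisting of three independent pools $W_1,W_2,W_3$ and some fixed further points. Fix $m$ couples and a function $g$ with $\int g\,d\nu=0$ and $\|g\|_\infty\le N$. With probability at least $1-\eta$, some assignment of the weights to the neurons approximates $\Phi(g\nu)$ uniformly within $C\varepsilon_n$.

**Proof.**

*Step 1: Stratification.* Take the first $\lceil N/\alpha\rceil$ couples, and let $S$ be the sum of their magnitudes $p_j$. Then $N\le S\le CN$. The densities $g_\pm=S\pm g/2$ lie between $N/2$ and $CN$, and each has total mass $S$.

Use $R$-cells with $R=AN^{-1/d}$. Choose the constant $A$ so that each cell has $g_\pm\nu$-mass at least $\beta$. These masses are also at most $C$.

Partition $[0,S]$ into consecutive intervals $I_j$ of lengths $p_j$. For each sign, partition it again into consecutive intervals $J_k^\pm$ of lengths $\int_{Q_k}g_\pm\,d\nu$. Define probability measures

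$$
\nu_j^\pm=\sum_k\frac{|I_j\cap J_k^\pm|}{p_j\,|J_k^\pm|}\,(g_\pm\nu)|_{Q_k}.
$$

They satisfy $\sum_jp_j\nu_j^\pm=g_\pm\nu$. Relabel the signed weights $\pm p_j$ as $q_i$ and their measures as $\nu_i$. Then

$$
\sum_iq_i\nu_i=g\nu,\qquad\sum_i\nu_i\le CN\nu.\tag{B3}
$$

Each $\nu_i$ has density at most $CR^{-d}$ and is carried by a set $U_i$ made of at most two consecutive cells. So $\operatorname{diam}U_i\le8R$. Since $p_j\ge\alpha$, each cell belongs to at most $C$ of the sets $U_i$.

By (B3), independent marking of the Poisson subsample of $W_1$ produces disjoint, independent Poisson processes of intensities $c(\log^7n)\nu_i$. Whp all are nonempty. Pick a uniformly random point $y_i$ from each, and draw a fresh point from $\nu_i$ if the process is empty.

The $y_i$ are independent with laws $\nu_i$, and whp they are distinct members of $W_1$. Assign the weight $q_i$ to $y_i$.

*Step 2: A crossing estimate.* Let $M=\lceil R/\rho\rceil$, which has order $(\log n)^{5/d}$. For $y,y'\in U_i$ and $0\le t\le M$, let $z_t$ be the radial projection onto $S^d$ of $(1-t/M)y+(t/M)y'$. Then $|z_t-z_{t+1}|\le16\rho$.

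We claim that, for every unit vector $e$ and every $y\in U_i$,

$$
\int\#\{t<M:|z_t\cdot e|\le16\rho\}\,d\nu_i(y')\le C\log M.\tag{B4}
$$

The integral vanishes unless $U_i\subset\{|\theta\cdot e|\le CR\}$, so assume this inclusion. The part of $U_i$ on which $y'\cdot e$ lies in an interval of length $l$ then has $\nu$-measure at most $ClR^{d-1}$. Its $\nu_i$-measure is at most $Cl/R$.

For $t\ge1$, the condition $|z_t\cdot e|\le16\rho$ confines $y'\cdot e$ to an interval of length $32\rho M/t$. It therefore has probability at most $C/t$. Summing over $t$, and adding one for $t=0$, proves (B4).

*Step 3: Fractional correction.* Condition on $W_2$ satisfying Lemma B.3, and define

$$
\Gamma_i(y)=\int\sum_{t<M}\Lambda(z_t,z_{t+1})\,d\nu_i(y'),\qquad
\Gamma=\sum_iq_i\big(\Gamma_i(y_i)-\mathbb E\Gamma_i(y_i)\big).
$$

We first bound the coefficient in $\Gamma$ of a corrector pair lying in a $\rho$-cell $Q$. Only steps with $z_t\in Q$ use this pair. Such steps require $U_i$ to be within $CR$ of $Q$, which holds for at most $C$ indices $i$. They also satisfy $|z_t\cdot e|\le\rho$ for any fixed unit vector $e$ orthogonal to the center of $Q$. By (B4), the coefficient has modulus at most $C\log M/\log n$, which is below $\alpha$ for large $n$.

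Give each corrector pair $j\in J$ an unused couple, relabeled as $\pm p_j$. We can then write

$$
-\Gamma=\sum_{j\in J}t_jp_j(\delta_{\theta_j}-\delta_{\theta_j'}),\qquad|t_j|\le1.\tag{B5}
$$

Next let $Z_i=\Phi(\delta_{y_i}-\nu_i-\Gamma_i(y_i))$. Telescoping along the points $z_t$, and using (B2) and (B4), gives $|Z_i(x)|\le C\rho\log M$. For fixed $x$, the variable $Z_i(x)$ vanishes identically unless $U_i\subset\{|\theta\cdot e_x|\le CR\}$. At most $CR^{1-d}$ indices satisfy this inclusion.

Since $\mathbb E\delta_{y_i}=\nu_i$, (B3) gives

$$
Z:=\Phi\Big(\sum_iq_i\delta_{y_i}-g\nu-\Gamma\Big)=\sum_iq_i(Z_i-\mathbb EZ_i).
$$

The measure in parentheses has total variation at most $Cn$, so $Z$ is $Cn$-Lipschitz. By (B1), whp

$$
\begin{aligned}
\|Z\|_\infty&\le C\rho\log M\sqrt{R^{1-d}\log n}+C/n\\
&\le C\varepsilon_n(\log n)^{(11-6d)/(2d)}\log\log n+C/n=o(\varepsilon_n).
\end{aligned}
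$$

The last step uses $d\ge2$.

*Step 4: Rounding.* Apply Lemma B.1 to (B5), with $\ell=Ch$. The resulting signs decide which neuron of each corrector pair receives the positive weight. This changes the function by at most $C\varepsilon_n$.

The unassigned neurons include $W_3$, and there are exactly two of them for each unused couple. Lemma B.2 assigns these couples at a further cost of $C\varepsilon_n$. Every weight has now been used once. $\square$

### B.4 Proofs of Theorems 4.3–4.5

**Proof of Theorem 4.3.** The lower bound follows from part 1 of Theorem 3.2. For the upper bound, we reduce to Lemma B.4.

Write $f=\Phi(g\nu)$. Subtracting a multiple of $\mathbf 1_D$ from $g$ does not change $f$. We may therefore assume

$$
\int g\,d\nu=0,\qquad\|g\|_\infty\le C\|f\|_{\mathcal F}.\tag{B6}
$$

The hypothesis on $\gamma$ then gives $\|g/\gamma\|_\infty\le N$.

Let $\kappa=\nu(D)/8$, and choose $0<\alpha<\beta$ with $\mathbb P(|a_1|\notin[\alpha,\beta])<\kappa/4$. Divide $[\alpha,\beta]$ into $\lceil\kappa'n\rceil$ equal bins, and sort the weights into bins by magnitude. In each bin, take a uniformly random maximum matching between positive and negative weights.

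Given the magnitudes, the signs are independent and uniform. A bin with $n_k$ weights therefore leaves at most $\sqrt{n_k}$ unmatched in expectation, and $\sum_k\sqrt{n_k}\le\sqrt{n\lceil\kappa'n\rceil}$. For a small enough constant $\kappa'$, at most $\kappa n$ weights in total are unmatched, with probability at least $1-\eta/4$.

Form three pools from the first $3\lfloor n/4\rfloor$ neurons. Whp at least $\kappa n$ of the other neurons lie in $D$. Place the unmatched weights on such neurons, where they contribute nothing.

Write each matched pair of weights as $m_j\pm p_j$. Then $p_j\in[\alpha,\beta]$ and $|m_j|\le C/n$. Condition on the weights, the matching and the neurons outside the pools, and apply Lemma B.4 to $g/\gamma$. With probability at least $1-\eta/4$, the best assignment of the exact couples $\pm p_j$ approximates $f/\gamma$ within $C\varepsilon_n$.

Break ties by a fixed rule. This assignment then depends only on the neurons, the magnitudes, and the matching viewed as a set of unordered pairs. Given these data, the signs of the nonzero $m_j$ are independent and uniform. Indeed, exchanging the two signs within a matched pair preserves the joint law, fixes $p_j$, and negates $m_j$.

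Restoring the true weights adds $\sum_jm_j(\phi_{\theta_j}+\phi_{\theta_j'})$, where $\theta_j,\theta_j'$ are the neurons that received couple $j$. By (B1), its norm is whp at most $C\sqrt{\log n/n}$. This is $o(\varepsilon_n)$ because $\varepsilon_n\ge n^{-1/4}$. Multiplying by $\gamma$ completes the proof. $\square$

**Proof of Theorem 4.4.** A centered random function on $B$ with square-integrable supremum and Lipschitz constant satisfies the central limit theorem in $C(B)$ (Jain and Marcus, 1975). Hence the unpermuted networks $F_0=\gamma_n\sum_ia_i\xi_i$ form a tight sequence in $C(B)$.

Fix $\epsilon>0$. By tightness and density, there is a finite list of functions such that, with probability at least $1-\epsilon$, one of them is within $\epsilon$ of $f-F_0$. Each can be taken to be a finite sum $H=\sum_k\lambda_kf_k$, with the $f_k$ in the support of $\xi_1$. It suffices to show that whp a permutation can add any fixed such $H$ to $F_0$, within error $\epsilon$.

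Choose $a^-<a^+$ in the support of $a_1$, and let $\epsilon'>0$. Suppose $(\xi_i,a_i)$ is within $\epsilon'$ of $(f_k,a^-)$, and $(\xi_j,a_j)$ is within $\epsilon'$ of $(0,a^+)$. Swapping their weights adds

$$
\gamma_n(a_j-a_i)(\xi_i-\xi_j)=\gamma_n\big((a^+-a^-)f_k+O(\epsilon')\big).
$$

Interchanging $a^-$ and $a^+$ gives the opposite sign.

For each $k$, perform $\lfloor|\lambda_k|/(\gamma_n(a^+-a^-))\rfloor$ swaps with the sign of $\lambda_k$. This requires $O(1/\gamma_n)=o(n)$ indices. Whp each of the finitely many neighborhoods contains a positive fraction of all indices, so the swaps can be chosen disjoint. Their total effect is $H+O(\epsilon')+O(\gamma_n)$. Choose $\epsilon'$ small enough. $\square$

**Proof of Theorem 4.5.** If $n\gamma_n$ is bounded along a subsequence, (A3) prevents approximation of a large constant function. If $\gamma_n\varepsilon_n\not\to0$, Theorem 3.2 prevents approximation of $f=0$. So both conditions are necessary.

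Conversely, assume both. Along indices with $\gamma_n\le n^{-1/2}$, apply Theorem 4.4. Its support condition holds because the neurons in $D$ vanish and the ReLU neurons have dense span. Along the other indices, approximate the target by a fixed member of $\mathcal F$ and apply Theorem 4.3. $\square$

### B.5 Proof of Theorem 4.6

Mirrored networks leave an affine remainder. We remove it by multidimensional Karmarkar–Karp differencing, as in Turner et al. (2020), adapted to a nonzero target.

**Lemma B.5** (*Signed Sums*). Fix $k\ge2$. Let $X_1,\dots,X_m$ be i.i.d. in the unit ball of $\mathbb R^k$, with a law that dominates a positive multiple of the uniform law on some cube $[-\lambda_0,\lambda_0]^k$. There are constants $c_0,C>0$ such that whp every $v$ with $|v|\le c_0m$ is within $Cm^{-2}$ of some signed sum $\sum_i\pm X_i$.

**Proof.** Put $M=\lfloor m^{1/k}\rfloor$ and $\lambda_q=\lambda_0M^{-q}$. We build lists $L_0,\dots,L_{2k}$, starting with $L_0=(X_i)$. When $L_q$ is created, it whp has at least $cm$ members. They are conditionally i.i.d., have norm at most $C\lambda_q$, and have a law dominating a constant multiple of the uniform law on $[-\lambda_q,\lambda_q]^k$.

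Represent this law as a mixture. Whp at least $cm$ members come from its uniform component. Reserve half of those.

If $q<2k$, cut the cube into $M^k$ equal subcubes. Whp at least $cm$ subcubes contain two or more of the unreserved uniform members: the expected number has this order, and the bounded-differences inequality applies. From each such subcube, remove the two lowest-indexed of these members, $Y$ and $Y'$, and put $Y-Y'$ into $L_{q+1}$.

Given the subcube labels, these differences are i.i.d. with a product triangular density. Their law dominates $2^{-k}$ times the uniform law on $[-\lambda_{q+1},\lambda_{q+1}]^k$, which continues the induction. Any signing of the final lists induces a signing of the original vectors.

By the uniform law of large numbers, whp the reserved members of $L_q$ satisfy $\sum|e\cdot Y|\ge cm\lambda_q$ for all unit vectors $e$. Hence the combinations of the final list $L_q$ with coefficients in $[-1,1]$ contain the ball of radius $cm\lambda_q$.

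For a point of this ball, take a vertex of the polytope of coefficient vectors representing it. At most $k$ coefficients are fractional. Rounding them leaves a residual of norm at most $C\lambda_q=o(m\lambda_{q+1})$, which lies in the ball available at the next level. Starting from $v$ and processing the levels in order leaves a residual of at most $C\lambda_{2k}\le Cm^{-2}$. $\square$

**Proof of Theorem 4.6.** Since $\phi_{-\theta}(x)=\phi_\theta(x)-\theta\cdot\tilde x$,

$$
G(x)=\sum_i(u_i+v_i)\phi_{\theta_i}(x)-\Big(\sum_iv_i\theta_i\Big)\cdot\tilde x.\tag{B7}
$$

Let $n'=2\lfloor\kappa n\rfloor$ and $s=A(1+\|f\|_{\mathcal F})\,n^{-1}\log^7n$. Here $\kappa\le1/20$ is a small constant, and $A$ is a large constant chosen after $\kappa$.

Divide $[0,1]$ into bins of length $s$. By Chernoff's bound, whp each full bin contains at least $ns/4$ of the first $\lfloor n/2\rfloor$ numbers $p_i$. Matching bin $4l+1$ with bin $4l+3$, for each $l$, gives at least $n/20$ disjoint pairs $(p,p')$ with $p-p'\in[s,3s]$. Keep $n'/2$ of them.

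Each kept pair supplies two values of $(u,v)$, namely $(p,-p')$ and $(p',-p)$. Their sums $u+v$ are $\pm(p-p')$.

Take $g$ as in (B6). Apply Lemma B.4 to the first $n'$ neurons, with $n'$ in place of $n$, couples $\pm(p-p')/s$, and density $g/s$. Its hypothesis holds for large $A$. With probability at least $1-\eta/2$, we obtain

$$
\Big\|\sum_{i\le n'}(u_i+v_i)\phi_{\theta_i}-f\Big\|_\infty\le Cs\varepsilon_n.
$$

Every other index receives $(u_i,v_i)=\pm(p,-p)$ for an unused $p$, and so affects only the affine term of (B7).

For $n'<i\le\lfloor n/2\rfloor$, use the remaining numbers from the first half. Choose each sign so that $v_i\theta_i$ has nonpositive inner product with the preceding partial sum of this group. The group then sums to a vector of norm at most $\sqrt n$. Thus

$$
\Big|\sum_{i\le\lfloor n/2\rfloor}v_i\theta_i\Big|\le2\kappa n+\sqrt n.
$$

For $i>\lfloor n/2\rfloor$, use $p_i$ itself. The vectors $p_i\theta_i$ are i.i.d., with density proportional to $|y|^{-d}$ on the unit ball of $\mathbb R^{d+1}$. For small $\kappa$, Lemma B.5 whp supplies signs with $|\sum_{i\le n}v_i\theta_i|\le Cn^{-2}$.

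By (B7), $\|G-f\|_\infty\le Cs\varepsilon_n+Cn^{-2}$, which is the claimed bound. Universality follows because $\mathcal F$ is dense in $C(B)$. $\square$
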